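# Polynomial-Time Global Convergence of Layer-Wise MAML for Shared Circuits of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) is meant to find a deep representation from which new tasks can be learned with few examples. Its global convergence theory for deep networks, however, concerns the training loss in a kernel regime where no representation is learned. We prove that MAML, applied one layer at a time with an outlier screen, reaches the global minimum of the *population* meta-loss in polynomial time when the tasks share an arbitrary Boolean circuit. The circuit may have polynomial depth and the input distribution is unrestricted. Each training task supplies only two labeled examples. We assume that the tasks are diverse linear readouts of all the gates. We then show that there are task distributions on which the learned network needs one shot while the Meta Neural Tangent Kernel needs exponentially many. Diversity over the output gate alone is insufficient if one-way functions exist. Finally, we give a training-free test that certifies whether a candidate network is close to globally optimal.

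## 1. Introduction

Meta-learning uses many related tasks to make the next task easy. The usual explanation is that the tasks share a representation, which is learned once and then combined with a simple head [1–3]. MAML [4] is a standard way to train such a representation.

Wang, Wang, Sun and Li [5] proved that MAML on sufficiently wide deep networks drives the training loss to zero. They identified the limiting predictor as regression with a Meta Neural Tangent Kernel (MetaNTK), and used that kernel for training-free neural architecture search (NAS). In their limit, the way a prediction depends on the support labels is fixed before meta-training begins. The following question therefore remains:

*Can MAML find a deep shared representation, and do so efficiently?*

There is reason for doubt, because learning a single circuit from examples is cryptographically hard. We show that task diversity removes this obstacle at every depth. The learner is never told which task an example comes from, beyond receiving the examples in pairs. It also knows nothing about the wiring of the circuit.

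A second question comes from NAS. Training-free scores are usually justified by their empirical correlation with accuracy.

*Can a training-free score prove that no other architecture would do much better?*

Our contributions are as follows.

- **Global convergence at any depth.** For every circuit of bounded fan-in, layer-wise MAML recovers the shared representation with polynomially many tasks and operations (Theorem 1). Two examples per task suffice, and one does not.
- **Separation from kernels and from single-task learning.** The resulting one-shot learner solves problems on which MetaNTK needs $\Omega(2^d)$ shots. It also solves problems that no efficient single-task learner can solve, assuming one-way functions exist (Theorem 3).
- **A training-free certificate.** Two indicators computed from forward passes bound the distance to the global optimum, for any architecture (Theorem 4).

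## 2. Related Works

**Meta-Learning Optimization.** General nonconvex analyses of MAML reach stationary points [6]. The global results of [5, 7] work near initialization. Finn and Levine [8] show that suitable initializations can express any learning rule, but not that training finds them. MAML and its variants are known to learn *linear* representations [9–11]. The contrastive form of the meta-loss at a zero head was observed by Kao et al. [12].

**Learning Shared Representations.** The bounds of [1–3] allow deep representations but assume exact empirical risk minimization. Aliakbarpour et al. [13] study how few examples per task suffice. Collins et al. [14] analyze multi-task gradient training of two-layer ReLU networks, which recovers a linear subspace of Gaussian inputs. Products of two labels from one task were used for linear meta-learning by Kong et al. [15]. We know of no published polynomial-time guarantee for meta-learning representations of unbounded depth from a constant number of examples per task.

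**Hierarchical Learning.** Circuits are learnable when their gates are taught by name [16, 17]. Gradient methods also learn certain structured hierarchies from the final label alone [18, 19]. The closest result is by Daniely [20], who shows that layer-wise training over frozen random units learns label hierarchies of polynomial depth. There, every example carries the exact value of every label. We use a similar training schedule and reach the same depth from one noisy bit per example, drawn from an unknown mixture of gates. His model also allows polynomial threshold gates, which ours does not.

**Tools.** Stopping the spread of errors by abstention goes back to Rivest and Sloan [16]. Leverage-based abstention and outlier removal appear in [21, 22]. We also use the link between contrastive losses and matrix factorization [23], the landscape argument of [24], perturbed gradient descent [25], and the idea of low-degree calibration [26].

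## 3. Preliminaries

**Few-Shot Learning.** Inputs are drawn from an arbitrary distribution $\mu$ on $\mathcal X=\{\pm1\}^d$. The shared representation is the vector $g=(g_1,\dots,g_s):\mathcal X\to\{\pm1\}^s$ of gates of an unknown circuit of depth $D\le s$. Each gate is any Boolean function of at most $k$ *parents*, which are input coordinates or earlier gates. The fan-in $k\ge2$ is a constant.

A task is a vector $w\sim\nu$ such that $f_w(x)=\langle w,g(x)\rangle\in[-1,1]$ for all $x$. Its examples have $x\sim\mu$ and $y\in\{\pm1\}$ with $\mathbb E[y\mid x,w]=f_w(x)$. An *episode* consists of a support example $(x',y')$ and a query example $(x,y)$, drawn independently from one fresh task.

**Assumption 1 (Task Diversity).** The matrix $\Omega=\mathbb E[ww^\top]$ satisfies $\kappa I\preceq\Omega\preceq I$ for some $\kappa>0$.

This is the usual diversity condition [2, 3], applied to all gates. A uniformly random signed gate gives $\kappa=1/s$. Dense tasks $w\sim\mathrm{Unif}\{\pm1/s\}^s$ give $\kappa=1/s^2$.

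Put $G=\Omega^{1/2}g$, and let $v_j$ be the $j$-th column of $\Omega^{-1/2}$. Then
$$\mathbb E[yy'\mid x,x']=\langle G(x),G(x')\rangle,\qquad \|G\|\le1,\qquad g_j=\langle v_j,G\rangle,\qquad \|v_j\|\le\kappa^{-1/2}.\tag{1}$$
We measure a representation $h:\mathcal X\to\mathbb R^s$ by
$$\operatorname{dist}(h)=\min_{O\text{ orthogonal}}\mathbb E\|O^\top h(x)-G(x)\|^2 .$$

**MAML.** The model is $\langle u,h(x)\rangle$, and the head is initialized at $u=0$ as in [12]. Take one gradient step of size one, in all parameters, on the support loss $\frac12(\langle u,h(x')\rangle-y')^2$. This sets $u=y'h(x')$ and leaves $h$ unchanged. The population meta-loss is therefore
$$\mathcal L(h)=\mathbb E\big(y'\langle h(x'),h(x)\rangle-y\big)^2=\mathcal L^*+\mathbb E\big(\langle h(x),h(x')\rangle-\langle G(x),G(x')\rangle\big)^2,\tag{2}$$
where $\mathcal L^*=1-\mathbb E\langle G(x),G(x')\rangle^2$.

Thus $\mathcal L^*$ is the minimum over all representations. If $\nu$ is symmetric under $w\mapsto-w$, then $\mathbb E[y\mid x,x',y']=y'\langle G(x),G(x')\rangle$, so $\mathcal L^*$ is also the Bayes risk of one-shot learning. When $\|h\|\le1$, (2) gives
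$$\mathcal L(h)-\mathcal L^*\le4\operatorname{dist}(h).\tag{3}$$

**Neural Net Setup.** Let $\Pi_r$ denote projection onto the ball of radius $r$. Start from $h_0=0$ and $S_0=\mathcal X$. Block $\ell$ computes
$$z_\ell=\frac1{\sqrt2}\Big(\frac{x}{\sqrt d},\frac{h_{\ell-1}}r\Big),\qquad \psi_\ell=\mathbf 1_{S_{\ell-1}}(x)\,\frac{\sigma(\beta W_\ell z_\ell)}{\sqrt M},\qquad h_\ell=\Pi_r(A_\ell\psi_\ell).$$
The matrix $W_\ell\in\mathbb R^{M\times(d+s)}$ is random and frozen, and $A_\ell\in\mathbb R^{s\times M}$ is trained. The activation $\sigma$ is smooth, for example a shifted $\tanh$ (see Appendix A). The set $S_\ell$ contains the inputs that pass the first $\ell$ screens, which are defined below.

> **Algorithm 1: Layer-Wise MAML**
>
> For $\ell=1,\dots,L$:
>
> 1. Draw $W_\ell$, and initialize $A$ anywhere in $\{\|A\|_F\le1\}$.
> 2. Draw $N$ fresh episodes. Add independent noise $\sqrt\lambda\,\mathrm{Unif}\{\pm1\}^M$ to each $\psi_\ell(x_i)$ and $\psi_\ell(x_i')$, obtaining $\tilde\psi_i$ and $\tilde\psi_i'$.
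> 3. Obtain $A_\ell$ by perturbed gradient descent on the MAML loss
> $$\widehat{\mathcal L}(A)=\frac1N\sum_i\big(y_i'\langle A\tilde\psi_i',A\tilde\psi_i\rangle-y_i\big)^2 .$$
> 4. Set $\widehat\Sigma=\frac1N\sum_i\tilde\psi_i\tilde\psi_i^\top$ and $S_\ell=\{x\in S_{\ell-1}:\psi_\ell(x)^\top\widehat\Sigma^{-1}\psi_\ell(x)\le\tau\}$.
>
> Return $h=\Pi_1(h_L)$.

## 4. Theoretical Results

**Notation.** Constants $c$, and the degrees and coefficients of all polynomial bounds, depend only on $k$ and $\sigma$. *Cost* counts episodes, arithmetic operations and evaluations of $\sigma$. Let $t_n$ be the sum of all but the $n$ largest eigenvalues of $\mathbb E[GG^\top]$. It is small when the tasks lie near an $n$-dimensional space of functions, and $t_s=0$.

### 4.1. Global Convergence of MAML

**Theorem 1 (Global Convergence).** Suppose Assumption 1 holds. Let $\varepsilon,\delta\in(0,1)$ and $D\le L\le s$. There are hyperparameters, depending only on $d,s,L,\kappa,\varepsilon,\delta$, for which Algorithm 1 has cost $\operatorname{poly}(d,s,1/\kappa,1/\varepsilon,1/\delta)$ and the following hold with probability at least $1-\delta$.

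1. *Representation.* We have $\mu(S_L)\ge1-\varepsilon/8$, and some orthogonal $O$ satisfies $\|O^\top h(x)-G(x)\|^2\le\varepsilon/2$ for every $x\in S_L$. In particular, $\operatorname{dist}(h)\le\varepsilon$.
2. *Population loss.* $\mathcal L(h)\le\mathcal L^*+4\varepsilon$.
3. *Few-shot adaptation.* Let $1\le n\le s$ and $m\ge4n$. On a new task, train the head from zero by one pass of SGD over $m$ examples, with step size $\sqrt{n/m}$. The averaged head $\bar u$ satisfies
$$\mathbb E\big(\langle\bar u,h(x)\rangle-f_w(x)\big)^2\le2(\varepsilon+t_n)+4\sqrt{n/m}.$$

Part 1 holds pointwise. The network is accurate on every input that passes its screens, including inputs outside the support of $\mu$.

**Main Proof Ideas.** Training one block amounts to regressing the unobserved vector $G$ on the block's features, up to rotation. Suppose all gates of depth less than $\ell$ can be read linearly from $h_{\ell-1}$ with uniform error $\Delta$. Since gates are Boolean, a low-degree polynomial of $h_{\ell-1}$ and $x$ computes the gates of depth at most $\ell$ with error $O(\Delta^2)$. Regression matches this polynomial in mean square. The screen turns that into a uniform error $O(\sqrt\tau\Delta^2)$, which is at most $\Delta$ when $\Delta$ is inverse-polynomially small. The same $\Delta$ therefore works at every depth.

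**Challenges.** The learner does not know which directions correspond to gates, so it cannot round its estimates to $\pm1$. Labels are noisy and inputs need not repeat, so it cannot force exact agreement on a sample as in [20]. A mean-square analysis alone loses a factor at every level. Our rounding polynomial appears only in the analysis, and the screen needs no knowledge of the gate directions. The only loss that accumulates is the mass of screened inputs, and it accumulates additively.

### 4.2. Equivalence between MAML and Regression on Hidden Features

Fix any $\psi:\mathcal X\to\mathbb R^M$ with $\|\psi\|\le1$, and let $0<\lambda\le1/M$. Define
$$\Sigma=\mathbb E[\psi\psi^\top]+\lambda I,\qquad A^*=\mathbb E[G\psi^\top]\Sigma^{-1}.$$
The matrix $A^*$ minimizes the ridge objective $\mathbb E\|A\psi-G\|^2+\lambda\|A\|_F^2$.

**Theorem 2 (MAML as Ridge Regression).** Let $\zeta,\delta\in(0,1)$. At cost $\operatorname{poly}(s,M,1/\lambda,1/\zeta,1/\delta)$, Steps 2–4 with features $\psi$ return $A$ and $\widehat\Sigma$ such that, with probability at least $1-\delta$,
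$$\min_{O\text{ orthogonal}}\|A-OA^*\|_F\le\zeta,\qquad \tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma .$$

### 4.3. Separation between MAML and Kernels

Let $\mu$ be uniform, let $g_s$ be the output gate, and let $0\le\varepsilon\le1/2$. Under the distribution $\nu_\varepsilon$, the task is $\pm g_s$ with probability $1-\varepsilon$. Otherwise it is $\pm g_j$ for a uniformly random $j$. Signs are uniform.

For $\varepsilon>0$ we may take $\kappa=\varepsilon/s$. Also $|\langle G(x),G(x')\rangle|\ge1-2\varepsilon$, so $\mathcal L^*\le4\varepsilon$. Hence Algorithm 1 achieves **one-shot squared risk at most $8\varepsilon$** at polynomial cost, for every circuit. Predicting zero has risk $1$.

Call a predictor *kernel-type* if, on support inputs $X'$ and labels $y_1',\dots,y_m'$, it returns
$$\sum_{i=1}^m a_i(x,X')\,y_i'+b(x,X').$$
Here $a$ comes from a fixed list of $J$ candidates and $b$ is arbitrary. Both may be chosen with full knowledge of the task distribution. The MetaNTK predictor [5, Theorem 2] has this form with $J=1$. Searching over $J$ architectures in that limit gives a list of length $J$.

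**Theorem 3 (Separations).**

1. For each list and $d\ge2$, there is a circuit with $d-1$ gates of fan-in two on which every kernel-type predictor has risk at least $(1-\varepsilon)(1-Jm2^{-d})$ under $\nu_\varepsilon$.
2. If one-way functions exist, there is a distribution over circuits of size $\operatorname{poly}(d)$ with the following properties. Under $\nu_\varepsilon$, every polynomial-time learner that sees only the test task has average risk at least $1-\varepsilon-o(1)$. Under $\nu_0$, every polynomial-time meta-learner has average risk at least $1-o(1)$, although $\mathcal L^*=0$.
3. If $\nu$ is symmetric, training data with one example per task have a distribution that does not depend on the circuit.

## 5. A Training-Free Certificate for NAS

Let $h:\mathcal X\to\mathbb R^s$ be any representation with $\|h\|\le1$, however it was obtained, and let $S\subseteq\mathcal X$. Put $z=(x/\sqrt d,h)/\sqrt2$. Let $P$ be the number of monomials in $z$ of degree at most $3k$. Let $\phi(x)$ be the vector of these monomials multiplied by $\mathbf 1_S(x)/\sqrt P$, so that $\|\phi\|\le1$.

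We define a *residual* indicator and a *conditioning* indicator:
$$\Gamma(h,S)=\Big\|\mathbb E\big[(yy'-\langle h(x),h(x')\rangle)\,\phi(x)\phi(x')^\top\big]\Big\|_F,$$
$$\operatorname{Lev}_\lambda(h,S)=\max_{x\in S}\ \phi(x)^\top\big(\mathbb E[\phi\phi^\top]+\lambda I\big)^{-1}\phi(x).$$
Both expectations involve only bounded quantities computed by forward passes.

**Theorem 4 (Certificate).** We always have $\Gamma(h,S)^2\le\mathcal L(h)-\mathcal L^*$. Conversely, under Assumption 1 there is $Q=\operatorname{poly}(d,s,1/\kappa)$ such that the following hold for $\varepsilon,\lambda\in(0,1)$ and $\tau\ge1$.

1. Suppose $\mu(S)\ge1-\varepsilon/8$ and $\operatorname{Lev}_\lambda(h,S)\le\tau$. If $\lambda$ and $\sqrt{\Gamma(h,S)}$ are both at most $\varepsilon/(Q\tau^2)$, then $\operatorname{dist}(h)\le\varepsilon$.
2. For every $h$, repeated screening gives a set $S$ that satisfies the first two conditions of part 1 with $\tau=16P^2\log_2(4/\lambda)/\varepsilon$.
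3. Without screening, $\operatorname{dist}(h)\le Q\,c^D\sqrt{\Gamma(h,\mathcal X)}$.

Since $\tau$ is logarithmic in $1/\lambda$, an inverse-polynomial $\lambda$ is admissible. Parts 1 and 2 then give a test that rejects every network with excess loss above $4\varepsilon$. It accepts every network whose excess loss is below an inverse-polynomial threshold. The test does not require knowledge of $\mathcal L^*$.

The argument for part 3 also shows that circuits of logarithmic depth need no screen.

**Corollary 1.** With $S_\ell=\mathcal X$, $r=1$ and suitably many blocks, Algorithm 1 achieves $\operatorname{dist}(h)\le\varepsilon$ with probability at least $1-\delta$, at cost $\operatorname{poly}(2^D,d,s,1/\kappa,1/\varepsilon,1/\delta)$.

## Conclusion

When tasks are diverse over the gates of a shared circuit, layer-wise MAML finds the representation in polynomial time, whatever its depth. Neither kernel-type meta-learning nor efficient single-task learning matches the resulting few-shot performance.

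The result has limits. Blocks are trained in sequence, their inner weights are frozen, and all tasks share one input distribution. The polynomial bounds have high degree and are not practical prescriptions. We do not prove a guarantee for training all layers jointly.

## Overview of the Appendix

- Appendix A specifies the activation and the random weights.
- Appendix B proves Theorems 2 and 1.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 4 and Corollary 1.

## A. Neural Network Setup

Put $q=3k$, $p=d+s$ and $P=\binom{p+q}{q}$. The entries of each $W_\ell$ are independent and uniform on $[-1,1]$, and $0<\beta\le p^{-1/2}$.

The activation $\sigma:[-1,1]\to[-1,1]$ is $C^{q+1}$, with $\sigma^{(i)}(0)\ne0$ for $0\le i\le q$. Examples are $\sin(1+t)$, and $\tanh(b+t)$ for all but finitely many $b$. Since $\|z_\ell\|\le1$, all pre-activations lie in $[-1,1]$ and $\|\psi_\ell\|\le1$.

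For a polynomial $\pi$, we write $\|\pi\|_{\rm co}$ for the Euclidean norm of its coefficients.

## B. Proof of Global Convergence

### B.1. Helper Lemmas

**Lemma 1 (Random Units Represent Polynomials).** Let $M\ge4\cdot9^qP^2/\delta_0$ and $K=c(p+1)^{q+1}$. With probability at least $1-\delta_0$ over $W$, the following holds. For every $\beta\le p^{-1/2}$ and every polynomial $\pi$ of degree at most $q$, some $a\in\mathbb R^M$ satisfies
$$\|a\|\le K\beta^{-q}\|\pi\|_{\rm co},\qquad \sup_{\|z\|\le1}\big|M^{-1/2}\langle a,\sigma(\beta Wz)\rangle-\pi(z)\big|\le K\beta\|\pi\|_{\rm co}.$$

The width $M$ does not depend on the accuracy. This matters because the screening threshold grows with $M$.

*Proof.* Let $b(\omega)\in\mathbb R^P$ list the orthonormal product Legendre polynomials of degree at most $q$ on $[-1,1]^p$. Each is bounded by $3^{q/2}$, and its coefficients have absolute sum at most $c$.

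Let $V$ have rows $b(\omega_i)^\top/\sqrt M$, where the $\omega_i$ are the rows of $W$. Then $\mathbb E\|V^\top V-I\|_F^2\le9^qP^2/M$. Hence $V^\top V\succeq I/2$ with probability at least $1-\delta_0$.

Write $\pi=\sum_\alpha\pi_\alpha z^\alpha$. Define a linear functional on polynomials in $\omega$ of degree at most $q$ by
$$T(\omega^\alpha)=\frac{\alpha!\,\pi_\alpha}{\sigma^{(|\alpha|)}(0)\,\beta^{|\alpha|}} .$$
Take $a=V(V^\top V)^{-1}T(b)$. Then $M^{-1/2}\sum_ia_if(\omega_i)=T(f)$ for every such polynomial $f$. Moreover,
$$\|a\|\le\sqrt2\,\|T(b)\|\le c\sqrt P\,\beta^{-q}\|\pi\|_{\rm co}.$$

The functional $T$ maps the degree-$q$ Taylor polynomial of $\omega\mapsto\sigma(\beta\langle\omega,z\rangle)$ to $\pi(z)$. The Taylor remainders contribute at most $c\|a\|(\beta\sqrt p)^{q+1}$. Both bounds follow from $P\le(p+1)^q$. ∎

**Lemma 2 (Alignment; cf. [24]).** For $U,Z$ of the same size with $s$ rows, there is an orthogonal $O$ such that $V=U-OZ$ satisfies
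$$\|V\|_F^4/s\le\|V^\top V\|_F^2\le2\|U^\top U-Z^\top Z\|_F^2 .$$

*Proof.* The first inequality is Cauchy–Schwarz on the singular values. By the polar decomposition, we can replace $Z$ by some $OZ$ so that $UZ^\top$ is symmetric and positive semidefinite. With $Y=U+Z$ we have $U^\top U-Z^\top Z=\frac12(Y^\top V+V^\top Y)$. Its squared norm is
$$\tfrac12\operatorname{tr}(YY^\top VV^\top)+\tfrac12\operatorname{tr}\big((VY^\top)^2\big).$$
The second term is nonnegative because $VY^\top=UU^\top-ZZ^\top$ is symmetric. The first is at least $\frac12\|VV^\top\|_F^2$ because $YY^\top=VV^\top+4UZ^\top$. ∎

For the next lemma, fix a representation $h$ with $\|h\|\le r$ and an orthogonal $O$. Define the *decoded gates* and their errors by
$$\hat g_j=\langle v_j,O^\top h\rangle,\qquad e_j=\hat g_j-g_j .$$
An input coordinate is decoded as itself, with error zero. All decoded values are linear forms in $z=(x/\sqrt d,h/r)/\sqrt2$. Since $O^\top h-G=\Omega^{1/2}e$,
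$$\|O^\top h-G\|^2\le\sum_{j}e_j^2.\tag{4}$$
Let $p_j$ be the multilinear extension of the Boolean function that gate $j$ applies to its parents.

**Lemma 3 (Error Squaring).** For each $j$ there is a polynomial $\pi_j(z)$ of degree at most $q$, with $\|\pi_j\|_{\rm co}\le B=\operatorname{poly}(d,s,r,1/\kappa)$, that has the following property. At any $x$ where all parents of $j$ have error at most $\Delta\le1$ in absolute value, $|\pi_j-g_j|\le2k\Delta^2$.

*Proof.* Let $\varrho(t)=(3t-t^3)/2$. It maps $[-2,2]$ into $[-1,1]$. For $g=\pm1$ and $|e|\le1$,
$$|\varrho(g+e)-g|=e^2|3g+e|/2\le2e^2 .$$
Define $\pi_j$ by applying $\varrho$ to each decoded parent and then applying $p_j$. The error bound holds because $p_j$ is 1-Lipschitz in each coordinate on $[-1,1]^k$. The coefficient bound holds because the degree is constant and the linear forms have polynomially bounded coefficients. ∎

We use the following form of a published result.

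**Lemma 4 (Perturbed Gradient Descent [25, Theorem 3]).** Let $f\ge0$ have $\Lambda$-Lipschitz gradient and Hessian, with $\Lambda\ge1$. Let $f(A_0)\le25$ and $0<\gamma\le1/2$. With probability at least $1-\delta$, Algorithm 2 of [25] returns a point with $\|\nabla f\|\le\gamma$ and $\nabla^2f\succeq-\gamma I$. The number of steps is polynomial in $\Lambda$, $1/\gamma$ and $\log(\dim/\delta)$. All iterates satisfy $f\le26$.

This is the cited theorem with tolerance $\epsilon_0=\gamma^2/\Lambda$. The last assertion follows from the algorithm itself. Gradient steps do not increase $f$, and a perturbation increases it by at most $3\epsilon_0^2/(2\Lambda)\le1$. The run stops unless that increase is undone before the next perturbation.

### B.2. Proof of Theorem 2

**Step I. The population objective.** Put $\Xi_i=\tilde\psi_i\tilde\psi_i'^\top$. Since $\lambda M\le1$, we have $\|\tilde\psi_i\|\le2$ and $\|\Xi_i\|_F\le4$. The empirical loss is
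$$\widehat{\mathcal L}(A)=\frac1N\sum_i\big(\langle A^\top A,\Xi_i\rangle-y_iy_i'\big)^2 .$$
The vectors $\tilde\psi_i,\tilde\psi_i'$ are independent with second moment $\Sigma$. By (1), $\mathbb E[y_iy_i'\Xi_i]=C^\top C$ for $C=\mathbb E[G\psi^\top]$. Therefore
$$\overline{\mathcal L}(A):=\mathbb E\widehat{\mathcal L}(A)=\|U^\top U-Z^\top Z\|_F^2+\text{const},\qquad U=A\Sigma^{1/2},\quad Z=A^*\Sigma^{1/2}.$$

Take $O$ and $V$ from Lemma 2. Put $H=A-OA^*$ and $E=U^\top U-Z^\top Z$. Then $V=H\Sigma^{1/2}$ and $U^\top V+V^\top U=E+V^\top V$. Differentiating gives
$$\langle\nabla\overline{\mathcal L},H\rangle=2\langle E,E+V^\top V\rangle,\qquad \nabla^2\overline{\mathcal L}[H,H]=2\|E+V^\top V\|_F^2+4\langle E,V^\top V\rangle .$$
By Lemma 2 and $\Sigma\succeq\lambda I$,
$$4\langle\nabla\overline{\mathcal L},H\rangle-\nabla^2\overline{\mathcal L}[H,H]=6\|E\|_F^2-2\|V^\top V\|_F^2\ge\|V^\top V\|_F^2\ge\frac{\lambda^2}{s}\|H\|_F^4.\tag{5}$$

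**Step II. Concentration.** Consider the empirical means of $\operatorname{vec}(\Xi_i)\operatorname{vec}(\Xi_i)^\top$, $y_iy_i'\Xi_i$ and $\tilde\psi_i\tilde\psi_i^\top$. By Chebyshev's inequality, all three are within $\theta$ of their expectations in Frobenius norm, except with probability $288/(N\theta^2)$. We work on this event, with $\theta\le\lambda^2/2$.

The claim about $\widehat\Sigma$ follows at once. The first mean has expectation $\Sigma\otimes\Sigma\succeq\lambda^2I$. Using $(a-b)^2\ge a^2/2-b^2$, we get
$$\widehat{\mathcal L}(A)\ge\frac{\lambda^2}{4s}\|A\|_F^4-1 .$$
Thus $\{\widehat{\mathcal L}\le28\}$ lies in the ball of radius $R_0=(120s/\lambda^2)^{1/4}$. On this ball, the gradient and Hessian of $\widehat{\mathcal L}-\overline{\mathcal L}$ have norm at most $c\theta R_0^3$.

**Step III. Optimization.** Let $\chi$ be smooth and nondecreasing, equal to the identity on $(-\infty,27]$ and constant on $[28,\infty)$. The derivatives of $f=\chi\circ\widehat{\mathcal L}$ vanish outside the ball, so its second and third derivatives are globally bounded by $\operatorname{poly}(R_0)$. Initially $f\le25$.

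Apply Lemma 4 to $f$. All iterates lie where $f=\widehat{\mathcal L}$ locally, so this run coincides with the run on $\widehat{\mathcal L}$. If $c\theta R_0^3\le\gamma$, its output satisfies $\|\nabla\overline{\mathcal L}\|\le2\gamma$ and $\nabla^2\overline{\mathcal L}\succeq-2\gamma I$.

Since $\|H\|_F\le R_0+1/\lambda$, inequality (5) gives
$$\|H\|_F^4\le10\,s\,\gamma\,(R_0+1/\lambda)^2/\lambda^2 .$$
Choose $\gamma$ so that the right side is at most $\zeta^4$. Then choose $\theta$ and $N$, allowing failure probability $\delta/2$ in each of Steps II and III. All of these choices are polynomial. ∎

### B.3. Proof of Theorem 1

**Step I. Hyperparameters.** Take $M$ from Lemma 1 with $\delta_0=\delta/(2L)$. Then set, in order,
$$\tau=\frac{16LM}{\varepsilon},\qquad r=1+\sqrt{2\tau},\qquad \Delta=\frac{\sqrt{\varepsilon/(2s)}}{8kr},\qquad \zeta=\frac{\sqrt\kappa\,\Delta}2 .$$
With $B$ from Lemma 3, choose $\beta\le p^{-1/2}$ and then $\lambda\le1/M$ so that
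$$K\beta B\le k\Delta^2,\qquad \sqrt\lambda\,K\beta^{-q}B\le k\Delta^2 .$$
Finally, choose $N$ and the optimizer's parameters from Theorem 2, with failure probability $\delta_0$. Every quantity and its reciprocal is polynomially bounded, and the same values serve all blocks.

Conditional on the earlier stages and on $W_\ell$, the map $\psi_\ell$ is fixed and the episodes are fresh. So the conclusions of Lemma 1 and Theorem 2 hold at all stages with probability at least $1-\delta$. Let $O_\ell$ be the orthogonal matrix from Theorem 2 at stage $\ell$, and let $O_0=I$.

**Step II. Induction on depth.** We claim that
$$|\langle v_j,O_\ell^\top h_\ell(x)\rangle-g_j(x)|\le\Delta\quad\text{for all }x\in S_\ell\text{ and all gates }j\text{ of depth at most }\ell.\tag{6}$$
This is vacuous for $\ell=0$. Assume it for $\ell-1$, fix a gate $j$ of depth at most $\ell$, and write $\psi=\psi_\ell$.

The parents of $j$ are inputs or gates of depth at most $\ell-1$. By Lemmas 3 and 1, there is a vector $a$ with
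$$|\langle a,\psi\rangle-g_j|\le3k\Delta^2\ \text{ on }S_{\ell-1},\qquad \sqrt\lambda\,\|a\|\le k\Delta^2 .$$
Let $a^*=A^{*\top}v_j=\Sigma^{-1}\mathbb E[\psi g_j]$. Then
$$\Sigma^{1/2}(a^*-a)=\Sigma^{-1/2}\,\mathbb E\big[\psi\,(g_j-\langle a,\psi\rangle)\big]-\lambda\Sigma^{-1/2}a .$$
The features vanish outside $S_{\ell-1}$, and $\Sigma^{-1/2}\psi$ has second moment at most $I$. By Cauchy–Schwarz, the first term has norm at most $3k\Delta^2$. The second has norm at most $\sqrt\lambda\|a\|$. Hence
$$\|\Sigma^{1/2}(a^*-a)\|\le4k\Delta^2 .$$

Now let $x\in S_\ell$. Since $\Sigma^{-1}\preceq2\widehat\Sigma^{-1}$, we have $\|\Sigma^{-1/2}\psi(x)\|\le\sqrt{2\tau}$. Therefore
$$|\langle a^*,\psi(x)\rangle-g_j(x)|\le3k\Delta^2+4k\Delta^2\sqrt{2\tau}\le4kr\Delta^2\le\Delta/2 .$$
Replacing $A^*$ by $O_\ell^\top A_\ell$ adds at most $\zeta/\sqrt\kappa=\Delta/2$.

It remains to check that $\Pi_r$ is inactive at $x$. By Cauchy–Schwarz and $\|G\|\le1$, the matrix $A^*\Sigma^{1/2}=\mathbb E[G(\Sigma^{-1/2}\psi)^\top]$ has operator norm at most one. So $\|A_\ell\psi(x)\|\le\sqrt{2\tau}+\zeta\le r$. This proves (6).

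**Step III. The screened mass.** By Markov's inequality and $\widehat\Sigma^{-1}\preceq2\Sigma^{-1}$,
$$\mu(S_{\ell-1}\setminus S_\ell)\le\frac2\tau\operatorname{tr}\big(\Sigma^{-1}\mathbb E[\psi\psi^\top]\big)\le\frac{2M}\tau .$$
Summing over $\ell$ gives $\mu(S_L)\ge1-\varepsilon/8$.

On $S_L$, (4) and (6) give $\|O_L^\top h_L-G\|^2\le s\Delta^2\le\varepsilon/2$. Applying $\Pi_1$ cannot increase this error, because $\|G\|\le1$. Outside $S_L$, the squared error of $h$ is at most $4$. This proves part 1, and part 2 follows from (3).

**Step IV. Few-shot adaptation.** Let $\alpha=\sqrt{n/m}\le1/2$ and $u_1=0$. The updates are $u_{t+1}=u_t-\alpha b_th(x_t)$ with $b_t=\langle u_t,h(x_t)\rangle-y_t$, and $\bar u=\frac1m\sum_{t\le m}u_t$.

For a fixed $u$, put $b_t^*=\langle u,h(x_t)\rangle-y_t$. Then
$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2-\alpha\big(b_t^2-b_t^{*2}\big)+\alpha^2b_t^2 .$$
Write $\mathcal E_w(u)=\mathbb E_x(\langle u,h\rangle-f_w)^2$. We sum over $t$, take expectations, and use convexity together with $\mathbb E(y-f_w)^2\le1$. This gives
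$$(1-\alpha)\,\mathbb E\,\mathcal E_w(\bar u)\le\mathcal E_w(u)+\alpha+\frac{\|u\|^2}{\alpha m}.$$

Let $\mathsf P$ project onto the top $n$ eigenvectors of $\mathbb E[GG^\top]$, and take $u=O_L\mathsf P\,\Omega^{-1/2}w$. The vector $\Omega^{-1/2}w$ has second moment $I$. So $\mathbb E_w\|u\|^2=n$ and
$$\mathbb E_w\mathcal E_w(u)=\mathbb E\|\mathsf P(O_L^\top h-G)\|^2+\mathbb E\|(I-\mathsf P)G\|^2\le\varepsilon+t_n .$$
Part 3 follows. ∎

## C. Proof of the Separations

**Part 1.** We use the standard dimension argument for parities. For $T\subseteq[d]$, let $\chi_T(x)=\prod_{i\in T}x_i$. Take a binary tree on the $d$ inputs, and let each internal node compute the parity of the members of $T$ below it. This circuit has $d-1$ gates and output $\chi_T$.

Fix $a$ and $X'$, and put $F=\sum_ia_i(\cdot,X')\chi_T(x_i')$. With norms in $L^2(\mu)$, the average risk over the tasks $\pm\chi_T$ is
$$\tfrac12\|F+b-\chi_T\|^2+\tfrac12\|-F+b+\chi_T\|^2=\|F-\chi_T\|^2+\|b\|^2\ge1-\|\mathsf P_{a,X'}\chi_T\|^2 .$$
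Here $\mathsf P_{a,X'}$ projects onto the span of the $m$ functions $a_i(\cdot,X')$.

The parities form an orthonormal basis, so
$$\sum_T\sum_a\mathbb E_{X'}\|\mathsf P_{a,X'}\chi_T\|^2\le Jm .$$
Some $T$ therefore has $\mathbb E_{X'}\|\mathsf P_{a,X'}\chi_T\|^2\le Jm2^{-d}$ for every $a$ in the list. The tasks $\pm\chi_T$ have probability at least $1-\varepsilon$, which gives the bound.

**Part 2.** If one-way functions exist, there is a keyed family of functions $\{\pm1\}^d\to\{\pm1\}$ with polynomial-size circuits that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage [27, 28]. Hard-wire a random key, and let $g_s$ be the resulting function.

Clipping a prediction $F$ to $[-1,1]$ does not increase its risk, and the risk is at least $1-2\mathbb E[Fy]$. Suppose all the learner's data come from the tasks $\pm g_s$. Then the whole experiment can be simulated with an oracle for $g_s$.

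For a truly random function, $\mathbb E[Fy]$ is at most the probability that the query input appeared earlier, which is $\operatorname{poly}(d)2^{-d}$. By pseudorandomness, $\mathbb E[Fy]\le o(1)$ for $g_s$ as well. This covers meta-learners under $\nu_0$. It also covers single-task learners under $\nu_\varepsilon$ on an event of probability $1-\varepsilon$.

**Part 3.** Symmetry gives $\mathbb E[y\mid x]=0$. Each label is thus a fair sign independent of its input, and different tasks are independent. ∎

## D. Proof of the Certificate

By (1), we may replace $yy'$ by $\langle G(x),G(x')\rangle$ in the definition of $\Gamma$. The bound $\Gamma^2\le\mathcal L(h)-\mathcal L^*$ then follows from $\|\phi\|\le1$, Jensen's inequality and (2).

For an orthogonal $O$, let $R=\mathbb E[(O^\top h-G)\phi^\top]$, and decode the gates as in Appendix B.1 with $r=1$. Every polynomial $\pi(z)$ of degree at most $q$ satisfies
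$$|\mathbb E[\mathbf 1_S\,e_j\,\pi]|\le\sqrt{P/\kappa}\,\|R\|_F\,\|\pi\|_{\rm co}.\tag{7}$$
All test polynomials below have coefficient norm at most some $B'=\operatorname{poly}(d,s,1/\kappa)$. Put $\eta=\sqrt{P/\kappa}\,\|R\|_FB'$.

With $U=\mathbb E[h\phi^\top]$ and $Z=\mathbb E[G\phi^\top]$ we have $\Gamma=\|U^\top U-Z^\top Z\|_F$. By Lemma 2, some $O$ satisfies
$$\|R\|_F\le(2s)^{1/4}\sqrt\Gamma.\tag{8}$$

### D.1. Proof of Theorem 4

**Part 1.** Choose $O$ as in (8), and set $\Delta=\sqrt{\varepsilon/(2s)}\,/(8k\sqrt\tau)$. We show by induction on depth that $|e_j|\le\Delta$ on $S$.

If this holds for the parents of $j$, Lemma 3 gives $|\pi_j-g_j|\le2k\Delta^2$ on $S$. Apply (7) to the polynomial $t=\hat g_j-\pi_j=e_j-(\pi_j-g_j)$. Then
$$\mathbb E[\mathbf 1_St^2]\le\eta+2k\Delta^2\,\mathbb E[\mathbf 1_St^2]^{1/2},\qquad\text{so}\qquad\mathbb E[\mathbf 1_St^2]\le2\eta+4k^2\Delta^4 .$$
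The leverage bound gives $t(x)^2\le\tau\big(\mathbb E[\mathbf 1_St^2]+\lambda PB'^2\big)$ on $S$. Therefore
$$|e_j|\le4k\sqrt\tau\,\Delta^2+\sqrt{\tau(2\eta+\lambda PB'^2)}\quad\text{on }S.$$
The first term is at most $\Delta/2$. The second is at most $\Delta/2$ once $2\eta+\lambda PB'^2\le\varepsilon/(512sk^2\tau^2)$, which holds for a polynomial $Q$ by (8). This completes the induction. By (4),
$$\operatorname{dist}(h)\le s\Delta^2+4\mu(\mathcal X\setminus S)\le\varepsilon .$$

**Part 2.** This is outlier removal in the manner of [22]. Start from $S^0=\mathcal X$. Let $\phi_i$ be the feature vector for $S^i$, and put $\Sigma_i=\mathbb E[\phi_i\phi_i^\top]+\lambda I$. Define
$$S^{i+1}=\{x\in S^i:\phi_i(x)^\top\Sigma_i^{-1}\phi_i(x)\le\tau/2\}.$$
By Markov's inequality, each round removes mass at most $2P/\tau$.

If $\Sigma_{i+1}\succeq\Sigma_i/2$, we stop, since then $\operatorname{Lev}_\lambda(h,S^{i+1})\le\tau$. Otherwise the determinant is at least halved, because $\Sigma_{i+1}\preceq\Sigma_i$. All determinants lie in $[\lambda^P,2^P]$, so there are at most $P\log_2(4/\lambda)$ rounds. The total mass removed is at most $\varepsilon/8$.

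**Part 3.** Let $S=\mathcal X$, and let $O$ be any orthogonal matrix. First apply (7) to $\pi=\hat g_j^{\,2k-3}(\hat g_j^2-1)$. Because $g_j=\pm1$,
$$e_j\pi=e_j^2\,(e_j+g_j)^{2k-3}(e_j+2g_j)\ge\tfrac12e_j^{2k}-c\,e_j^2 .$$
The inequality holds because the factor multiplying $e_j^2$ is monic of even degree $2k-2$. Hence
$$\mathbb Ee_j^{2k}\le2c\,\mathbb Ee_j^2+2\eta.\tag{9}$$

Next, let $\hat p_j$ be $p_j$ evaluated at the decoded parents. Applying (7) to $\hat g_j-\hat p_j$ gives
$$\mathbb Ee_j^2\le2\eta+\mathbb E(\hat p_j-g_j)^2 .$$
All mixed partial derivatives of $p_j$ at a vertex of the cube are bounded by one. Thus
$$|\hat p_j-g_j|\le2^k\sum_{i\text{ parent of }j}\big(|e_i|+|e_i|^k\big).$$
With (9), this yields $\mathbb Ee_j^2\le c\big(\eta+\sum_{i\text{ parent of }j}\mathbb Ee_i^2\big)$. Induction on depth and (4) now give, for every orthogonal $O$,
$$\mathbb E\|O^\top h-G\|^2\le Q_D\|R\|_F,\qquad Q_D=c^D\operatorname{poly}(d,s,1/\kappa).\tag{10}$$
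Combining (10) with (8) finishes the proof. ∎

### D.2. Proof of Corollary 1

We may assume $Q_D\ge3$. Set $L=\lceil2Q_D^2/\varepsilon^2\rceil$, and apply Lemma 1 and Theorem 2 at each stage with failure probability $\delta/(2L)$. Let $\Phi_\ell=\operatorname{dist}(h_\ell)$, so that $\Phi_0\le1$ and $\Phi_\ell\le4$.

Let $O$ attain $\Phi_{\ell-1}$, and form $\phi$ and $R$ from $h_{\ell-1}$. By $\|\phi\|\le1$ and (10),
$$\mathbb E\|O^\top h_{\ell-1}-R\phi-G\|^2\le\Phi_{\ell-1}-\|R\|_F^2\le\Phi_{\ell-1}-\Phi_{\ell-1}^2/Q_D^2 .$$
Each coordinate of $O^\top h_{\ell-1}-R\phi$ is a polynomial in $z_\ell$ of degree at most $q$, with coefficient norm at most $4$. By Lemma 1, some $A'\psi_\ell$ approximates this vector uniformly within $4\sqrt sK\beta$, with $\|A'\|_F\le4\sqrt sK\beta^{-q}$.

The ridge objective of $A^*$ is at most that of $A'$. By Theorem 2, $A_\ell$ is within $\zeta$ of $A^*$ up to an orthogonal map, and $\Pi_1$ does not increase the distance to $G$. Choosing $\beta$, then $\lambda$ and $\zeta$, inverse-polynomially small therefore gives
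$$\Phi_\ell\le\Phi_{\ell-1}-\frac{\Phi_{\ell-1}^2}{Q_D^2}+\frac{\varepsilon^2}{2Q_D^2}.$$
While $\Phi_{\ell-1}>\varepsilon$, each block lowers the distance by at least $\varepsilon^2/(2Q_D^2)$. The right side is increasing in $\Phi_{\ell-1}$ on $[0,4]$, so once the distance is at most $\varepsilon$ it stays there. Hence $\Phi_L\le\varepsilon$. ∎
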